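# A One-Statistic Proof of the Code-Flip Bound for Bias-Only ReLU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ReLU network of width $m$ learns only its biases, few of its neurons change state. Chaudhari and Moura proved that, over a fixed horizon, $O(\sqrt m)$ bits of each activation code flip and the tangent kernel moves by $O(m^{-1/2})$. We give a shorter proof based on one scalar statistic of the initialization. The statistic has bounded mean, and it bounds the number of flips deterministically at every time. One use of Markov's inequality then proves the theorem, with no cutoff radius and no union bound. The proof covers all horizons on a single event and does not need normalized inputs.

## 1. Introduction

A wide network trains almost like a linear model as long as its neural tangent kernel (NTK) [1] stays near its initial value. For a ReLU network with frozen weights and trainable biases, the kernel is determined by the *activation codes*, which record the neurons that fire at each input. Chaudhari and Moura [2] developed this description. Their main quantitative result [2, Proposition 5] bounds the number of code bits that flip during training, and with it the drift of the kernel.

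A bit can flip only if its bias travels far enough to reach the corresponding threshold. The obstacle to counting such bits is that the distance traveled and the distances to the thresholds depend on the same random initialization. The known proof first bounds the travel by a deterministic radius on one event. It then counts the thresholds within that radius on a further event for each input, and intersects all these events. We instead give each threshold a weight that decays with its distance. The total weight controls the count at every radius, including a random one, so the dependence plays no role.

**Contributions.** We prove the theorem of [2] from one inequality and one expectation (Proposition 1). That proof is complete in Section 3.1 and uses no result of [2]. Two short supplements follow. The first bounds the expected number of flips, which gives a better constant (Proposition 2). The second bounds the distance to least squares on the initial codes (Proposition 3).

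**Related work.** The stability of activation patterns was exploited by Li and Liang [3] and Du et al. [4]. The proof in [2] follows [4, Lemmas 3.2 and 3.3] and [5], and it is the simplest earlier proof we know. We keep its speed bound and its computation of the initial second moment, both of which go back to [4]. Flips can also be counted through order statistics of the initial preactivations [6], and a count valid at all radii follows from a union bound over ranks [7, Lemma E.15]. Our weight is borrowed from random matrix theory, where the number of eigenvalues in an interval is bounded by a sum of Cauchy kernels [8, Eqs. (2.4)–(2.5)]. What we add is the use of this weight, together with the initial loss, to control a whole training trajectory.

## 2. Preliminaries

### 2.1 Networks, Margins, and Codes

We use the model of [2]. For scales $s_w,s_b>0$ and $\sigma(a)=\max(a,0)$, let

$$
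\mathbf h(\mathbf x)=\frac{s_w}{\sqrt d}\mathbf W_1\mathbf x+s_b\mathbf b,
\qquad
f(\mathbf x)=\frac{s_w}{\sqrt m}\mathbf w_2^\top\sigma(\mathbf h(\mathbf x)).
$$

At initialization, the entries of $\mathbf W_1\in\mathbb R^{m\times d}$ and $\mathbf b\in\mathbb R^m$ are standard Gaussian, those of $\mathbf w_2$ are uniform signs, and all are independent. Only $\mathbf b$ is trained. The data $(\mathbf x_i,y_i)_{i=1}^n$ are fixed, the residual $\mathbf r_t$ has entries $f_t(\mathbf x_i)-y_i$, and $c=s_b^2s_w^2$.

Call $u_{ij}(t)=h_{t,j}(\mathbf x_i)/s_b$ the *margin* of neuron $j$ at input $i$, and write $u_{ij}=u_{ij}(0)$. Then

$$
u_{ij}(t)=u_{ij}+b_{t,j}-b_{0,j},
\qquad
f_t(\mathbf x_i)=\sqrt{\frac cm}\sum_{j}w_{2,j}\,\sigma(u_{ij}(t)).
$$

The code $\mathbf z_t(\mathbf x_i)$ has bits $z_{t,j}(\mathbf x_i)=\mathbf 1[u_{ij}(t)>0]$. The number of flipped bits is $\tau_t(\mathbf x_i)=\|\mathbf z_t(\mathbf x_i)-\mathbf z_0(\mathbf x_i)\|_2^2$.

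Each $u_{ij}$ is a centered Gaussian of variance $v_i=1+s_w^2\|\mathbf x_i\|_2^2/(s_b^2d)\ge1$, so its density is at most $1/\sqrt{2\pi}$. The random signs cancel all cross terms in $\mathbb E\|\mathbf r_0\|_2^2$, which leaves

$$
V:=\mathbb E\|\mathbf r_0\|_2^2=\|\mathbf y\|_2^2+\frac c2\sum_i v_i. \tag{1}
$$

This number does not depend on $m$.

### 2.2 Gradient Flow and the Kernel

The derivative of $f(\mathbf x_i)$ in $b_j$ is $\sqrt{c/m}\,w_{2,j}z_j(\mathbf x_i)$. Gradient flow on $\frac12\|\mathbf r\|_2^2$ and the NTK are therefore

$$
\dot b_{t,j}=-\sqrt{\frac cm}\,w_{2,j}\sum_i z_{t,j}(\mathbf x_i)\,r_{t,i},
\qquad
\Theta_t(\mathbf x_i,\mathbf x_k)=\frac cm\sum_j z_{t,j}(\mathbf x_i)\,z_{t,j}(\mathbf x_k). \tag{2}
$$

A trajectory is a locally absolutely continuous curve satisfying (2) for almost every $t$. The chain rule gives $\dot{\mathbf r}_t=-\boldsymbol\Theta_t\mathbf r_t$ almost everywhere, where $\boldsymbol\Theta_t$ is the kernel matrix on the training inputs. This is a Gram matrix, so $\|\mathbf r_t\|_2\le\|\mathbf r_0\|_2$.

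The corner of $\sigma$ does not affect the chain rule. For almost every $t$, both $u_{ij}(t)$ and $\sigma(u_{ij}(t))$ are differentiable, and if $u_{ij}(t)=0$ at such a time, both derivatives must vanish. All our proofs therefore also apply when a bit at zero margin may take any value in $[0,1]$, as in subgradient flow.

## 3. Code Flips in Bias-Only Training

### 3.1 The Main Bound: One Statistic for All Times

**Proposition 1 (Few code flips).** *Fix $\delta\in(0,1)$, and set $A=(cnV+2n)/\delta$ and $K_t=A(1+At^2)$. At every width $m$, with probability at least $1-\delta$, every trajectory satisfies*

$$
\tau_t(\mathbf x_i)\le K_t\sqrt m,
\qquad
|\Theta_t(\mathbf x_i,\mathbf x_k)-\Theta_0(\mathbf x_i,\mathbf x_k)|\le\frac{cK_t}{\sqrt m}
$$

*for all $t\ge0$ and all $i,k$.*

*Proof.* Define

$$
S=cn\|\mathbf r_0\|_2^2+\frac1{\sqrt m}\sum_{i,j}\frac1{1+mu_{ij}^2},
$$

and let $N_t$ count the pairs $(i,j)$ whose margin vanishes somewhere in $[0,t]$. By (2), each bias has speed at most $\sqrt{cn/m}\,\|\mathbf r_0\|_2\le\sqrt{S/m}$. A counted pair thus has $mu_{ij}^2\le St^2$, so its term in the sum is at least $1/(1+St^2)$. The whole sum is at most $S\sqrt m$, and hence

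$$
N_t\le S(1+St^2)\sqrt m. \tag{3}
$$

By (1) and the density bound,

$$
\mathbb ES\le cnV+\frac{n\sqrt m}{\sqrt{2\pi}}\int_{\mathbb R}\frac{du}{1+mu^2}
=cnV+n\sqrt{\frac\pi2}\le\delta A.
$$

Markov's inequality gives $S\le A$ with probability at least $1-\delta$, and then $N_t\le K_t\sqrt m$ for all $t$. At most $N_t$ neurons have changed any bit by time $t$. Each contributes at most $1$ to $\tau_t(\mathbf x_i)$ and, by (2), at most $c/m$ to the change in a kernel entry. ∎

Proposition 5 of [2] assumes $\|\mathbf x_i\|_2=1$ and fixes $T$ and $\delta$. It asserts that, for some $K$ independent of $m$, the bounds $K\sqrt m$ and $2cK/\sqrt m$ hold for all training inputs throughout $[0,T]$ with probability at least $1-\delta$. Taking $K=K_T$ gives this statement in full.

Both proofs use a speed bound, the second moment (1), and a bound on the Gaussian density. The saving is in how these are combined. The earlier proof chooses a residual cutoff, derives a radius from it, bounds $n+1$ failure events, takes two union bounds, and applies a separate kernel perturbation inequality. Here these steps are replaced by (3) and the single event $\{S\le A\}$. That event involves neither the horizon nor the trajectory.

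### 3.2 How Large Is the Constant?

The constant $K$ is left unspecified in [2]. Tracking the proof there gives $K=4nT\sqrt{cnV/\pi}\,\delta^{-3/2}$, whereas our $K_T$ is quadratic in $T$ and $1/\delta$. This loss can be avoided by matching the scale of the weight to the horizon.

**Proposition 2 (Expected flips).** *Fix $T>0$. Let $R=T\sqrt{cn/m}\,\|\mathbf r_0\|_2$ and $\bar N=\#\{(i,j):|u_{ij}|\le R\}$. Then $N_T\le\bar N$ on every trajectory, and*

$$
\mathbb E\bar N\le n\big(1+T\sqrt{2\pi cnVm}\big).
$$

*Proof.* The speed bound gives $N_T\le\bar N$. Fix $(i,j)$, and put $a=T\sqrt{cnV/m}$ and $\psi=a^2/(a^2+u_{ij}^2)\le1$. Then

$$
\mathbf 1[|u_{ij}|\le R]\le\frac{a^2+R^2}{a^2+u_{ij}^2}
=\Big(1+\frac{\|\mathbf r_0\|_2^2}{V}\Big)\psi.
$$

Averaging over the signs $\mathbf w_2$ leaves $\psi$ unchanged and turns $\|\mathbf r_0\|_2^2$ into $\frac1m\sum_{l=1}^m\xi_l$. Here $\xi_l=\|\mathbf y\|_2^2+c\sum_k\sigma(u_{kl})^2$ is nonnegative and has mean $V$. For $l\ne j$, the variable $\xi_l$ is independent of $\psi$, and the remaining term satisfies $\mathbb E[\xi_j\psi]\le V$. The density bound gives $\mathbb E\psi\le a\sqrt{\pi/2}$. Therefore

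$$
\Pr(|u_{ij}|\le R)\le2\,\mathbb E\psi+\frac1m\le a\sqrt{2\pi}+\frac1m.
$$

Summing over the $nm$ pairs proves the claim. ∎

By Markov's inequality, both bounds of Proposition 1 hold on $[0,T]$, with probability at least $1-\delta$, when $K_t$ is replaced by $n(1+T\sqrt{2\pi cnV})/\delta$. This restores linear growth in $T$ and improves $\delta^{-3/2}$ to $\delta^{-1}$.

### 3.3 Infinite Width: Least Squares on the Initial Codes

If the codes are frozen at their initial values, training is linear least squares and the residual is $e^{-t\boldsymbol\Theta_0}\mathbf r_0$. A standard variation-of-constants argument compares this with the true residual.

**Proposition 3 (Distance to fixed codes).** *On the event $\{S\le A\}$, for all $t\ge0$,*

$$
\|\mathbf r_t-e^{-t\boldsymbol\Theta_0}\mathbf r_0\|_2\le tK_t\sqrt{\frac{cnA}{m}}.
$$

*Proof.* Since $\dot{\mathbf r}_t=-\boldsymbol\Theta_t\mathbf r_t$ almost everywhere,

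$$
\mathbf r_t-e^{-t\boldsymbol\Theta_0}\mathbf r_0
=\int_0^te^{-(t-s)\boldsymbol\Theta_0}(\boldsymbol\Theta_0-\boldsymbol\Theta_s)\,\mathbf r_s\,ds.
$$

The exponential has operator norm at most $1$. By the entrywise bound of Proposition 1, the kernel difference has operator norm at most $cnK_t/\sqrt m$. Finally, $\|\mathbf r_s\|_2\le\|\mathbf r_0\|_2\le\sqrt{A/(cn)}$. Multiplying these bounds and integrating gives the result. ∎

Over any fixed horizon, the training predictions thus stay within $O(m^{-1/2})$ of those of least squares on the initial codes.

## 4. Conclusion

The flip and drift bounds of Chaudhari and Moura follow from the mean of one statistic of the initialization. Its first term limits how fast the biases move, and its second limits how many thresholds lie within any given distance. Since the resulting inequality is deterministic, one event serves for every training input, every horizon, and every solution of the flow.

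## References

[1] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[2] S. Chaudhari and J. M. F. Moura, "Bias-only training dynamics in ReLU networks," arXiv:2611.24797, 2026.

[3] Y. Li and Y. Liang, "Learning overparameterized neural networks via stochastic gradient descent on structured data," *NeurIPS*, 2018.

[4] S. S. Du, X. Zhai, B. Póczos, and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019. arXiv:1810.02054.

[5] H. Yang, Z. Jiang, R. Zhang, Y. Liang, and Z. Wang, "Neural networks with sparse activation induced by large bias: Tighter analysis with bias-generalized NTK," arXiv:2301.00327.

[6] S. Oymak and M. Soltanolkotabi, "Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks," arXiv:1902.04674.

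[7] "Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks," arXiv:2612.19301, 2026.

[8] L. Erdős, B. Schlein, and H.-T. Yau, "Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices," *Annals of Probability*, vol. 37, no. 3, pp. 815–852, 2009.
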